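\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hh}{\mathcal H}
\newcommand{\tH}{\widetilde{\mathcal H}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fT}{\mathfrak T}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{On boundary equivalence of infinite-dimensional\\ linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extent to which a first-order linear port-Hamiltonian system on an interval is determined by its boundary ports is investigated. The systems have no internal damping, a $C^1$ Hamiltonian density, and wave speeds of constant multiplicity. The main result shows that full boundary control and observation reveal the travel times and multiplicities of the waves, and nothing else about their speeds: for every non-crossing $C^1$ choice of speeds with the same travel times, exactly one density has these speeds and the same transfer function. In particular, each such system is unitarily equivalent, for all boundary conditions at once, to exactly one system with the same structure matrices and constant speeds. This can fail if speeds coalesce or if there is space-dependent internal damping.
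\end{abstract}

\section{Introduction}\label{intro}

The subject of this article is the class of linear port-Hamiltonian systems with boundary control and observation
\begin{align}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+P_0\Big)(\Hh(\zeta)x(\zeta,t)),\qquad x(\zeta,0)=x_0(\zeta),\nonumber\\
u(t)&=W_B\begin{bmatrix}(\Hh x)(1,t)\\(\Hh x)(0,t)\end{bmatrix},\qquad
y(t)=W_C\begin{bmatrix}(\Hh x)(1,t)\\(\Hh x)(0,t)\end{bmatrix},\label{eqn:pde}
\end{align}
with $\zeta\in[0,1]$ and $t\ge0$. The $n\times n$ structure matrices $P_1$ and $P_0$ are fixed; $P_1$ is Hermitian and invertible, and $P_0$ is skew-adjoint. The $n\times2n$ matrices $W_B$ and $W_C$ are such that $\begin{bsmallmatrix}W_B\\W_C\end{bsmallmatrix}$ is invertible. The function $\Hh$ is a \emph{density}, by which we mean that $\Hh\in C^1([0,1];\C^{n\times n})$ has positive definite values.

The eigenvalues of $P_1\Hh(\zeta)$ are real and nonzero, and we call them the \emph{speeds} of $\Hh$. We say that $\Hh$ has \emph{constant multiplicities} if the number $r$ of distinct speeds does not depend on $\zeta$. The speeds are then $C^1$ functions $\lambda_1,\dots,\lambda_r$ with fixed multiplicities $n_1,\dots,n_r$. We number them so that $1/\lambda_1>\dots>1/\lambda_r$ and define the (signed) \emph{travel times}
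\[
\tau_j=\int_0^1\frac{d\zeta}{\lambda_j(\zeta)},\qquad j=1,\dots,r.
\]
This class contains the vibrating string, as well as Timoshenko beams and multiconductor transmission lines whose modal velocities do not meet. The general theory is presented in \cite{JZ}.

Jacob and Kaiser \cite{JK} proved that \eqref{eqn:pde} is exactly controllable whenever it is well-posed, and noted that exact observability follows by duality. A second-order analogue is given in \cite{EJZ}. Thus no part of the \emph{state} is hidden from the boundary ports. We ask how much of the \emph{medium} is hidden from them: which densities have the same transfer function?

For $2\times2$ canonical systems with a real Hamiltonian, the only freedom is a change of the spatial variable, by de Branges' theorem \cite{dB}. For larger systems, Arov and Dym \cite{AD} restore uniqueness, under regularity hypotheses, by adding a chain of pairs of entire inner matrix functions to the data. Malamud \cite{Ma} showed that the monodromy matrix of a first-order system with given \emph{constant} speeds determines its off-diagonal potential. Closest in spirit to our question is the work of Belishev and Ivanov \cite{BI} and of Belishev and Pestov \cite{BP}. They characterize the response functions of second-order systems with two velocities, observed at one end, and find that different systems can share a response function.

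Variable speeds are a known source of difficulty. A change of the spatial variable multiplies all speeds by the same factor, so it makes them constant only if their ratios are constant. For this reason Lunyov and Malamud \cite{LM} developed a separate spectral theory for systems with variable speeds of constant multiplicity.

In this paper we answer the question for densities with constant multiplicities, for every $n$. The densities in this class with a given transfer function are in bijection with the non-crossing $C^1$ speed profiles that have the correct travel times. Consequently the speeds can always be made constant, by a unitary transformation of the state space that leaves all boundary values unchanged. The uniqueness part adapts a known argument based on the solutions of Beals and Coifman \cite{BC}; for constant speeds it is contained in \cite{Ma}. The main contribution is existence. We deform the speeds and compensate by letting the coupling between the waves evolve according to the $n$-wave equations of nonlinear optics \cite{ZM,AH}, here with variable coefficients. These equations can blow up. We show that the positivity of $\Hh$ and the absence of internal damping prevent this.

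\section{Reminder on transfer functions of port-Hamiltonian systems}\label{section2}

Let $\Hh$ be a density. The state space is $X=L^2((0,1);\C^n)$ with the energy inner product $\langle x,z\rangle=\int_0^1z^*\Hh x\,d\zeta$. On $\mathcal D(\fA)=\{x\in X\mid \Hh x\in H^1((0,1);\C^n)\}$ we define
\[
\fA x=\Big(P_1\frac{d}{d\zeta}+P_0\Big)(\Hh x),\qquad
\fT x=\begin{bmatrix}(\Hh x)(1)\\(\Hh x)(0)\end{bmatrix},
\]
and $A$ denotes the restriction of $\fA$ to $\ker W_B\fT$. Objects that belong to a second density $\tH$ carry a tilde.

For $s\in\C$ let $\Psi(\cdot,s)$ be the solution of
\begin{equation}\label{Psi}
\Psi'=P_1^{-1}(s\Hh^{-1}-P_0)\Psi,\qquad\Psi(0,s)=I,
\end{equation}
where a prime denotes the derivative in $\zeta$. The entire function $M(s)=\Psi(1,s)$ is the \emph{transfer matrix} of $\Hh$. The kernel of $s-\fA$ consists of the functions
\[
x_{s,v}=\Hh^{-1}\Psi(\cdot,s)v,\qquad v\in\C^n,
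\]
and $\fT x_{s,v}=\begin{bsmallmatrix}M(s)\\I\end{bsmallmatrix}v$. The function $\Psi_0=\Psi(\cdot,0)$ does not depend on $\Hh$ and satisfies $\Psi_0^*P_1\Psi_0=P_1$.

Now suppose that $\Hh$ has constant multiplicities. Then $P_1\Hh$ has a continuously differentiable diagonalization (see Lemma \ref{normal}), as required in \cite{JZ,JK}. The system \eqref{eqn:pde} is well-posed exactly when $A$ generates a strongly continuous semigroup \cite[Theorem 13.2.2]{JZ}. For instance, $W_B=\begin{bsmallmatrix}I&-I\end{bsmallmatrix}$ gives a well-posed system for every such density.

If the system is well-posed, $x_0=0$ and $u$ has compact support, then for large $\re s$ the Laplace transform $\hat x(s)$ of the state is the unique element of $\ker(s-\fA)$ with $W_B\fT\hat x(s)=\hat u(s)$; see \cite[Section 10.1]{TW} and \cite[Theorem 12.1.3]{JZ}. Hence the transfer function is
\begin{equation}\label{G}
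G(s)=W_C\begin{bmatrix}M(s)\\I\end{bmatrix}\left(W_B\begin{bmatrix}M(s)\\I\end{bmatrix}\right)^{-1}.
\end{equation}

\begin{theorem}\cite{JK}\label{JKthm}
If $\Hh$ has constant multiplicities and \eqref{eqn:pde} is well-posed, then there is a time at which every state in $X$ can be reached from $x_0=0$ with a square integrable input.
\end{theorem}

\begin{definition}
Two densities are \emph{boundary equivalent} if their transfer matrices coincide.
\end{definition}

\section{Boundary equivalence for port-Hamiltonian systems}

In this section we describe the boundary equivalence classes. The meaning of the relation is explained by the following instance of the state space isomorphism theorem for conservative systems, cf.\ \cite[Chapter 11]{St}. We give a proof because we need the statement about $\fT$.

\begin{proposition}\label{iso}
For densities $\Hh$ and $\tH$ with constant multiplicities the following are equivalent.
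\begin{enumerate}
\item[(i)] $\Hh$ and $\tH$ are boundary equivalent.
\item[(ii)] For one, or equivalently for every, pair $W_B,W_C$ for which both systems are well-posed, $G=\wt G$ on a right half-plane.
\item[(iii)] There is a unitary operator $U:X\to\wt X$ with $U\mathcal D(\fA)=\mathcal D(\wt\fA)$, $\wt\fA U=U\fA$ and $\wt\fT U=\fT$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{G}, $M$ determines $G$, and the invertible matrix $\begin{bsmallmatrix}W_B\\W_C\end{bsmallmatrix}$ maps the range of $\begin{bsmallmatrix}M(s)\\I\end{bsmallmatrix}$ onto that of $\begin{bsmallmatrix}I\\G(s)\end{bsmallmatrix}$. Since $M$ is entire, (i) and (ii) are equivalent. An operator $U$ as in (iii) maps $x_{s,v}$ to $\wt x_{s,v}$ and preserves its boundary values, which gives (i).

Assume (i). Differentiating $\Psi(\zeta,w)^*P_1\Psi(\zeta,s)$ and integrating over $[0,1]$ yields
\[
(s+\bar w)\langle x_{s,v},x_{w,z}\rangle=z^*\big(M(w)^*P_1M(s)-P_1\big)v .
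\]
Thus $x_{s,v}\mapsto\wt x_{s,v}$ preserves inner products; the case $s+\bar w=0$ follows by continuity. Let $f$ be orthogonal to all $x_{s,v}$, and choose a well-posed $W_B$. By uniqueness of the Laplace transform, $f$ is orthogonal to all states reachable from $0$, so $f=0$ by Theorem \ref{JKthm}. The same holds in $\wt X$, and hence the map extends to a unitary operator $U$.

For $f\in X$ let $Rf$ be the solution $x$ of $\fA x=f$, $(\Hh x)(0)=0$. The operators $R$ and $\fT R$ are bounded, and $Rx_{s,v}=(x_{s,v}-x_{0,v})/s$ for $s\ne0$. Therefore $UR=\wt RU$ and $\wt\fT\wt RU=\fT R$, first on a dense subspace and then on $X$. Since $\mathcal D(\fA)$ consists of the sums $Rf+x_{0,v}$, we obtain (iii).
\end{proof}

The main result reads as follows.

\begin{theorem}\label{main}
Let $\Hh$ be a density with constant multiplicities $n_1,\dots,n_r$, speeds $\lambda_1,\dots,\lambda_r$ and travel times $\tau_1,\dots,\tau_r$.
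\begin{enumerate}
\item[(a)] Every density with constant multiplicities that is boundary equivalent to $\Hh$ has the same $r$, the same $n_j$ and the same $\tau_j$.
\item[(b)] Let $\wt\lambda_1,\dots,\wt\lambda_r\in C^1([0,1];\R\setminus\{0\})$ be pairwise distinct at every point, with
\[
\int_0^1\frac{d\zeta}{\wt\lambda_j(\zeta)}=\tau_j,\qquad j=1,\dots,r.
\]
Then exactly one density $\tH$ with the speeds $\wt\lambda_1,\dots,\wt\lambda_r$ is boundary equivalent to $\Hh$.
\item[(c)] This density satisfies $\tH(\zeta_0)=\Hh(\zeta_0)$ at every point $\zeta_0$ at which $\wt\lambda_j(\zeta_0)=\lambda_j(\zeta_0)$ and $\int_0^{\zeta_0}d\zeta/\wt\lambda_j=\int_0^{\zeta_0}d\zeta/\lambda_j$ for all $j$.
\end{enumerate}
\end{theorem}

By (c), a change of the speeds inside a subinterval that preserves the travel times can be concealed without altering $\Hh$ outside this subinterval. The choice $\wt\lambda_j=1/\tau_j$ and Proposition \ref{iso} give a canonical form.

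\begin{corollary}\label{const}
Every density $\Hh$ with constant multiplicities is boundary equivalent to exactly one density with constant speeds. A single unitary operator maps the solutions of the first system onto those of the second and preserves their boundary values.
\end{corollary}

In particular, for any boundary conditions and any number of boundary inputs, the two systems have unitarily equivalent operators $A$. They are simultaneously well-posed, exponentially stable, or exactly or null controllable in a given time, and their control costs agree.

We prepare the proof of Theorem \ref{main} with four lemmas. Matrices are split into blocks $Q_{ij}$ according to $n=n_1+\dots+n_r$, and $E_j$ is the coordinate projection onto the $j$th block. With $p\in\{0,\dots,r\}$ the number of positive speeds, we put
\[
J=\sum_j\varepsilon_jE_j,\qquad \varepsilon_j=1\ \text{ for } j\le p,\qquad\varepsilon_j=-1\ \text{ for } j>p.
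\]
A \emph{path} is a function $\gamma=\sum_j\gamma_jE_j$ with $\gamma_j\in C^2([0,1];\R)$, $\gamma(0)=0$ and $\gamma_1'>\dots>\gamma_r'$ on $[0,1]$. No condition is imposed on the signs of the $\gamma_j'$. We write $\mu=\gamma'$ and $\mu_j=\gamma_j'$. The path of $\Hh$ is given by $\mu_j=1/\lambda_j$; it ends at $\tau=\sum_j\tau_jE_j$.

A \emph{potential} is a continuous function $Q:[0,1]\to\C^{n\times n}$ whose diagonal blocks vanish. It is \emph{lossless} if $JQ(\zeta)$ is skew-adjoint for all $\zeta$. By $Y=Y_{\gamma,Q}$ we denote the solution of
\begin{equation}\label{Y}
Y'=(s\mu+Q)Y,\qquad Y(0,s)=I.
\end{equation}

\begin{lemma}\label{normal}
Let $\Hh$ have constant multiplicities and path $\gamma$. There are a lossless potential $Q$ and a matrix $V_0$ with $V_0^*P_1V_0=J$ such that, with $Y=Y_{\gamma,Q}$ and
\begin{equation}\label{V}
V(\zeta)=\Psi_0(\zeta)V_0Y(\zeta,0)^{-1},
\end{equation}
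we have
\begin{equation}\label{HM}
\Hh=V(J\mu)^{-1}V^*,\qquad M(s)=V(1)Y(1,s)V_0^{-1}.
\end{equation}
Conversely, let $\gamma$ be a path with $J\mu>0$, let $Q$ be a lossless potential and let $V_0^*P_1V_0=J$. Then \eqref{V} and \eqref{HM} define a density with speeds $1/\mu_j$ and give its transfer matrix.
\end{lemma}

\begin{proof}
The Hermitian $C^1$ function $\Hh^{-1/2}P_1^{-1}\Hh^{-1/2}$ has the eigenvalues $\mu_j$. They do not meet, so its spectral projections are $C^1$, and it equals $O\mu O^*$ for a unitary $C^1$ function $O$. Then $V_1=\Hh^{1/2}O(J\mu)^{1/2}$ satisfies
\begin{equation}\label{frame}
V_1^*P_1V_1=J,\qquad \Hh=V_1(J\mu)^{-1}V_1^*,\qquad P_1^{-1}\Hh^{-1}=V_1\mu V_1^{-1}.
\end{equation}
Put $Q_1=-V_1^{-1}(V_1'+P_1^{-1}P_0V_1)$. The matrix $JQ_1=-V_1^*P_1V_1'-V_1^*P_0V_1$ is skew-adjoint, as one sees by differentiating the first identity in \eqref{frame}. Hence the block diagonal part $Q_1^d$ of $Q_1$ is skew-adjoint, and the solution of $D'=Q_1^dD$, $D(0)=I$, is unitary and block diagonal. The function $V=V_1D$ again satisfies \eqref{frame}, and
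\begin{equation}\label{Vode}
V'=-P_1^{-1}P_0V-VQ
\end{equation}
with the lossless potential $Q=D^{-1}(Q_1-Q_1^d)D$. By \eqref{Vode} and the last identity in \eqref{frame}, $VYV(0)^{-1}$ solves \eqref{Psi}. Taking $s=0$ and $\zeta=1$, respectively, gives \eqref{V} and \eqref{HM} with $V_0=V(0)$.

For the converse, note that $Y(\zeta,0)^*JY(\zeta,0)=J$ because $Q$ is lossless. So the $C^1$ function \eqref{V} satisfies $V^*P_1V=J$ and \eqref{Vode}. For $\Hh=V(J\mu)^{-1}V^*$ we get $P_1^{-1}\Hh^{-1}=V\mu V^{-1}$, and again $\Psi=VYV_0^{-1}$.
\end{proof}

The next lemma collects standard asymptotics, cf.\ \cite{BC,LM}.

\begin{lemma}\label{asym}
Let $\gamma$ be a path and $Q$ a potential, not necessarily lossless. Then $Y=Y_{\gamma,Q}$ has the following properties.
\begin{enumerate}
\item[(Y1)] $Y(\zeta,\cdot)$ and its inverse are entire and bounded on every vertical strip.
\item[(Y2)] For large $|\re s|$ we have $Y(\zeta,s)=m(\zeta,s)e^{s\gamma(\zeta)}m(0,s)^{-1}$, where $m(\zeta,s)-I$ and $m(0,s)-I$ are $O(1/|\re s|)$.
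\item[(Y3)] $Y(1,i\omega)-e^{i\omega\gamma(1)}\to0$ as $\omega\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Z=e^{-s\gamma}Y$ satisfies $Z'=Q_sZ$, where $Q_s=e^{-s\gamma}Qe^{s\gamma}$ is bounded on vertical strips. Gronwall's inequality for $Z$ and $Z^{-1}$ gives (Y1).

For $s=i\omega$, the function $F(\zeta)=\int_0^\zeta Q_s\,d\xi$ tends to zero uniformly as $\omega\to\infty$. Indeed, for $Q\in C^1$ this follows by integration by parts, since $\mu_i-\mu_j\neq0$ for $i\ne j$, and in general it follows by approximation. Now $Z(1)-I=F(1)Z(1)-\int_0^1FQ_sZ\,d\zeta$ gives (Y3).

For (Y2) let $\sigma=\re s$ with $|\sigma|\ge1$, and write $\gamma_{ij}=\gamma_i-\gamma_j$. Define an operator $K$ on $C([0,1];\C^{n\times n})$ by
\[
(Km)_{ij}(\zeta)=\int_{b_{ij}}^\zeta e^{s(\gamma_{ij}(\zeta)-\gamma_{ij}(\xi))}(Qm)_{ij}(\xi)\,d\xi,
\]
where $b_{ij}=1$ if $\sigma\gamma_{ij}'>0$ and $b_{ij}=0$ otherwise. For $i\ne j$ the exponential has modulus at most $e^{-\delta|\sigma||\zeta-\xi|}$ with a fixed $\delta>0$. So the off-diagonal blocks of $Km$ are $O(\|m\|/|\sigma|)$. The diagonal blocks of $Km$ involve only the off-diagonal blocks of $m$. Consequently $\|K\|=O(1)$, while $\|K^2\|$ and $\|KI\|$ are $O(1/|\sigma|)$.

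For large $|\sigma|$ the equation $m=I+Km$ therefore has a solution $m=I+O(1/|\sigma|)$. It satisfies $m'=s[\mu,m]+Qm$, where $[\cdot,\cdot]$ is the commutator. Hence $me^{s\gamma}m(0)^{-1}$ solves \eqref{Y}.
\end{proof}

\begin{lemma}\label{unique}
Let $\gamma$ and $\wt\gamma$ be paths that agree at $\zeta_0$ and at $1$. Let $Y(\zeta,\cdot)$ and $\wt Y(\zeta,\cdot)$, $\zeta\in\{\zeta_0,1\}$, be matrix functions satisfying (Y1) and (Y2) for $\gamma$ and $\wt\gamma$, respectively. If $Y(1,\cdot)=\wt Y(1,\cdot)$, then $Y(\zeta_0,\cdot)=\wt Y(\zeta_0,\cdot)$.
\end{lemma}

\begin{proof}
For large $|\re s|$ put $\Gamma=\wt m(0,s)^{-1}m(0,s)$. By hypothesis,
\[
e^{s\gamma(1)}\Gamma e^{-s\gamma(1)}=\wt m(1,s)^{-1}m(1,s).
\]
Thus $e^{s\gamma(\zeta)}(\Gamma-I)e^{-s\gamma(\zeta)}=O(1/|\re s|)$ for $\zeta=0$ and $\zeta=1$. Every $\gamma_i-\gamma_j$ is monotone, so the same estimate holds for $\zeta=\zeta_0$, block by block. It follows that
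\begin{align*}
\wt Y(\zeta_0,s)Y(\zeta_0,s)^{-1}&=\wt m(\zeta_0,s)\,e^{s\gamma(\zeta_0)}\Gamma e^{-s\gamma(\zeta_0)}\,m(\zeta_0,s)^{-1}\\
&=I+O(1/|\re s|).
\end{align*}
By (Y1) the left-hand side is entire and bounded on the remaining strip. By Liouville's theorem it equals $I$.
\end{proof}

The last lemma is the core of the paper.

\begin{lemma}\label{deform}
Let $\gamma$ and $\wt\gamma$ be paths with $\gamma(1)=\wt\gamma(1)$. For every lossless potential $Q$ there is a lossless potential $\wt Q$ with $Y_{\wt\gamma,\wt Q}(1,\cdot)=Y_{\gamma,Q}(1,\cdot)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to one gap.}
Put $\Pi_k=E_1+\dots+E_k$ and write $\wt\gamma-\gamma=\sum_{k=1}^r\nu_k\Pi_k$. The real $C^2$ functions $\nu_k$ vanish at $0$ and $1$. For $k<r$ and $\theta\in[0,1]$, adding $\theta\nu_k\Pi_k$ affects only one of the gaps $\mu_j-\mu_{j+1}$, namely the $k$th, which becomes a convex combination of the $k$th gaps of $\gamma$ and $\wt\gamma$. So we may add the terms one at a time without leaving the set of paths. The term $\nu_r\Pi_r=\nu_rI$ multiplies $Y$ by $e^{s\nu_r(\zeta)}$ and does not change $Y(1,\cdot)$.

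It therefore suffices to treat $\wt\gamma=\gamma+\nu\Pi$, where $\Pi=\Pi_k$, $k<r$, and $\nu(0)=\nu(1)=0$. For $(\zeta,\theta)\in[0,1]^2$ we now write
\[
\mu(\zeta,\theta)=\gamma'(\zeta)+\theta\nu'(\zeta)\Pi,\qquad a_{ij}=\mu_i-\mu_j,\qquad\chi_{ij}=\chi_i-\chi_j,
\]
where $\chi_i=1$ for $i\le k$ and $\chi_i=0$ for $i>k$. For $i<j$ the function $a_{ij}$ is $C^1$ and has a positive lower bound. We call a pair $(i,j)$ \emph{split} if $\chi_{ij}\ne0$.

The given potential has the form $Q=[\gamma',\beta_0]$, where $\beta_0$ has vanishing diagonal blocks and $J\beta_0$ is Hermitian. Until Step 5 we assume that $\beta_0\in C^1$.

\emph{Step 2: The $n$-wave equations.}
We look for a function $\beta(\zeta,\theta)$ with vanishing diagonal blocks such that $\beta(\cdot,0)=\beta_0$ and
\begin{equation}\label{nwave}
[\mu,\partial_\theta\beta]-\nu[\Pi,\partial_\zeta\beta]+\nu\big[[\mu,\beta],[\Pi,\beta]\big]=0 .
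\end{equation}
In blocks this reads
\begin{equation}\label{blocks}
(a_{ij}\partial_\theta-\nu\chi_{ij}\partial_\zeta)\beta_{ij}=\nu\sum_ld_{ilj}\,\beta_{il}\beta_{lj},
\end{equation}
where
\[
d_{ilj}=\chi_{il}a_{lj}-a_{il}\chi_{lj}=\det\begin{bmatrix}1&1&1\\\chi_i&\chi_l&\chi_j\\\mu_i&\mu_l&\mu_j\end{bmatrix}
\]
is antisymmetric in its three indices. For $i=j$ both sides of \eqref{blocks} vanish. For $i\ne j$, division by $a_{ij}$ gives a diagonal semilinear hyperbolic system with $C^1$ coefficients. Its characteristics, $d\zeta/d\theta=-\nu\chi_{ij}/a_{ij}$, neither enter nor leave $[0,1]$, because $\nu(0)=\nu(1)=0$. So no boundary conditions are needed.

We use the following standard facts on such systems, obtained by integration along characteristics \cite[Chapter 3]{Br}. There is a unique local $C^1$ solution. It extends to $\theta=1$ unless its supremum norm becomes unbounded. Solutions with a common bound depend Lipschitz continuously on their initial values in the supremum norm.

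Since $d_{ilj}/a_{ij}=d_{jli}/a_{ji}$, the function $J\beta^*J$ solves \eqref{blocks} with the same initial value. By uniqueness,
\begin{equation}\label{sym}
\beta_{ji}=\varepsilon_i\varepsilon_j\beta_{ij}^* .
\end{equation}

\emph{Step 3: A bound in $L^2$.}
Below, $|\cdot|$ is the Frobenius norm, and $C$ denotes constants that depend only on $\gamma$, $\nu$ and a bound for $\|\beta_0\|_\infty$. Fix $i$. From $\partial_\theta a_{ij}=\nu'\chi_{ij}$ and \eqref{blocks} we obtain
\begin{multline*}
\partial_\theta\sum_ja_{ij}\beta_{ij}\beta_{ji}-\partial_\zeta\Big(\nu\sum_j\chi_{ij}\beta_{ij}\beta_{ji}\Big)\\
=\nu\sum_{j,l}\big(d_{ilj}\,\beta_{il}\beta_{lj}\beta_{ji}-d_{jli}\,\beta_{ij}\beta_{jl}\beta_{li}\big).
\end{multline*}
The right-hand side vanishes: interchange $j$ and $l$ in the second term and use $d_{lji}=d_{ilj}$. Taking traces and using \eqref{sym}, we get the Manley--Rowe relations
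\begin{equation}\label{MR}
\partial_\theta\rho_i=\partial_\zeta(\nu\varphi_i),\qquad
\rho_i=\sum_j\varepsilon_i\varepsilon_ja_{ij}|\beta_{ij}|^2,\quad
\varphi_i=\sum_j\varepsilon_i\varepsilon_j\chi_{ij}|\beta_{ij}|^2 .
\end{equation}
Hence $\int_0^1\rho_i\,d\zeta$ does not depend on $\theta$. If we sum over $i\le h$, the terms with $j\le h$ cancel in pairs. So for $h=0,\dots,r$ the quantity
\[
I_h=\sum_{i\le h<j}\varepsilon_i\varepsilon_jw_{ij},\qquad w_{ij}=\int_0^1a_{ij}|\beta_{ij}|^2\,d\zeta\ge0\quad(i<j),
\]
is conserved. A term of $I_h$ carries a minus sign only if $i\le p<j$, and $I_p=-\sum_{i\le p<j}w_{ij}$. Therefore
\[
\sum_{i\le h<j}w_{ij}\le I_h-2I_p\le C .
\]
Every pair $i<j$ occurs for some $h$. Thus $\int_0^1|\rho_i|\,d\zeta\le C$ for all $i$, as long as the solution exists.

\emph{Step 4: A bound in $L^\infty$.}
Integrating \eqref{MR} over $[0,\zeta]\times[0,\theta]$ and using $\nu(0)=0$ and Step 3, we find
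\[
\Big|\nu(\zeta)\int_0^\theta\varphi_i(\zeta,\vartheta)\,d\vartheta\Big|\le C .
\]
If $k\le p$, then $\varphi_i=-\varepsilon_i\sum_{j\le k}|\beta_{ij}|^2$ for every $i>k$. If $k>p$, then $\varphi_i=-\varepsilon_i\sum_{j>k}|\beta_{ij}|^2$ for every $i\le k$. In either case there is no cancellation in these sums. Since $|\beta_{ij}|=|\beta_{ji}|$, we conclude that
\begin{equation}\label{flux}
|\nu(\zeta)|\int_0^\theta|\beta_{ij}(\zeta,\vartheta)|^2\,d\vartheta\le C\qquad\text{for all split pairs }(i,j).
\end{equation}

Suppose that $i\ne j$ and $(i,j)$ is not split. Then \eqref{blocks} contains no $\zeta$-derivative, and $d_{ilj}=0$ unless both $(i,l)$ and $(l,j)$ are split. Integration in $\theta$, the Cauchy--Schwarz inequality and \eqref{flux} give $|\beta_{ij}|\le C$.

If $(i,j)$ is split, then exactly one of $(i,l)$ and $(l,j)$ is split, for every $l$. So each product in \eqref{blocks} has one factor that is already bounded. Let $b(\theta)$ be the maximum of $|\beta_{ij}(\zeta,\theta)|$ over all $\zeta$ and all split pairs. Integration along characteristics gives $b(\theta)\le b(0)+C\int_0^\theta b(\vartheta)\,d\vartheta$, so $b\le C$ by Gronwall's inequality. Hence $\beta$ exists on $[0,1]^2$, and $\|\beta\|_\infty\le C$.

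\emph{Step 5: Invariance of $Y(1,\cdot)$.}
Fix $s$ and put
\[
L=s\mu+[\mu,\beta],\qquad N=\nu\,(s\Pi+[\Pi,\beta]).
\]
We have $\partial_\theta\mu=\nu'\Pi$ and $[\mu,\Pi]=0$, and thus also $[\mu,[\Pi,\beta]]=[\Pi,[\mu,\beta]]$. Therefore $\partial_\theta L-\partial_\zeta N+[L,N]$ equals the left-hand side of \eqref{nwave} and vanishes.

Let $\partial_\zeta Y=LY$ with $Y=I$ at $\zeta=0$. Then $\Delta=\partial_\theta Y-NY$ satisfies $\partial_\zeta\Delta=L\Delta$, and $\Delta=0$ at $\zeta=0$ because $\nu(0)=0$. So $\partial_\theta Y=NY$ everywhere. Since $\nu(1)=0$, the value of $Y$ at $\zeta=1$ does not depend on $\theta$. Thus $\wt Q=[\wt\gamma',\beta(\cdot,1)]$ has the required property, and it is lossless by \eqref{sym}.

If $\beta_0$ is merely continuous, approximate it uniformly by $C^1$ functions with vanishing diagonal blocks and the symmetry \eqref{sym}. By Step 4 the corresponding solutions have a common bound, so they converge uniformly. As $Y_{\gamma,Q}(1,s)$ depends continuously on $Q$, the limit yields $\wt Q$.
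\end{proof}

\begin{remark}
The Lax pair and the conservation laws above are classical for constant coefficients \cite{ZM,AH}. For three waves, the use of flux integrals to obtain pointwise bounds can be found in \cite[Chapter 9]{Ra}. Steps 3 and 4 rely on the fact that $\varepsilon_1,\dots,\varepsilon_r$ changes sign at most once, which reflects $\Hh>0$. The pattern $(+,-,+)$ is the explosive three-wave interaction \cite{KRB}.
\end{remark}

\noindent\emph{Proof of Theorem \ref{main}:}
Let $\tH$ have constant multiplicities and be boundary equivalent to $\Hh$. Apply Lemma \ref{normal} to both densities. By \eqref{HM} and (Y3),
\begin{equation}\label{ap}
M(i\omega)-\sum_{j=1}^re^{i\omega\tau_j}\,V(1)E_jV_0^{-1}\to0\qquad\text{as }\omega\to\infty,
\end{equation}
and likewise for $\tH$. A finite sum of exponentials $e^{i\omega t}$ with distinct real $t$ tends to zero only if all its coefficients vanish, as one sees by taking mean values. Moreover $\tau_1>\dots>\tau_r$, and the $j$th coefficient in \eqref{ap} has rank $n_j$. This proves (a), and it shows that
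\[
V(1)E_jV_0^{-1}=\wt V(1)E_j\wt V_0^{-1},\qquad j=1,\dots,r.
\]

Summing over $j$ gives $V_0^{-1}\wt V_0=V(1)^{-1}\wt V(1)=:D$, and then $DE_j=E_jD$ for all $j$. Since also $D^*JD=J$, the matrix $D$ is unitary. Replacing $\wt V$ by $\wt VD^{-1}$ and $\wt Q$ by $D\wt QD^{-1}$, we may assume that $\wt V_0=V_0$ and $\wt V(1)=V(1)$. Then $\wt Y(1,\cdot)=Y(1,\cdot)$ by \eqref{HM}.

If $\wt\gamma(\zeta_0)=\gamma(\zeta_0)$, then Lemma \ref{unique} and \eqref{V} give $\wt V(\zeta_0)=V(\zeta_0)$. If in addition $\wt\mu(\zeta_0)=\mu(\zeta_0)$, then $\tH(\zeta_0)=\Hh(\zeta_0)$ by \eqref{HM}. This proves (c). Applied to two boundary equivalent densities with the same speeds, it also proves the uniqueness in (b).

It remains to prove the existence in (b). Put $\wt\gamma_j(\zeta)=\int_0^\zeta d\xi/\wt\lambda_j(\xi)$. The continuous functions $1/\wt\lambda_j$ do not vanish and do not meet, so they have the same signs and the same order as their integrals $\tau_j$. Thus $\wt\gamma$ is a path with $J\wt\mu>0$ and $\wt\gamma(1)=\gamma(1)$. Choose $\wt Q$ by Lemma \ref{deform}, and let $\tH$ be the density that Lemma \ref{normal} associates with $\wt\gamma$, $\wt Q$ and $V_0$. It has the speeds $\wt\lambda_j$. From $\wt Y(1,\cdot)=Y(1,\cdot)$ and \eqref{V} we get $\wt V(1)=V(1)$, and so $\wt M=M$ by \eqref{HM}.
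\hfill$\square$

\begin{remark}\label{P0}
The proof of Theorem \ref{main} does not use that $P_0$ is constant. It applies verbatim to a continuous skew-adjoint function $P_0(\zeta)$.
\end{remark}

\section{Examples of equivalent and inequivalent port-Hamiltonian systems}

\paragraph{Multiconductor transmission lines.}
A lossless line with real, positive definite $C^1$ capacitance and inductance matrices $\mathsf C(\zeta)$ and $\mathsf L(\zeta)$ has the form \eqref{eqn:pde} with
\[
P_1=-\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad P_0=0,\qquad\Hh=\begin{bmatrix}\mathsf C^{-1}&0\\0&\mathsf L^{-1}\end{bmatrix}.
\]
Its speeds are $\pm c_j$, where the $c_j^{-2}$ are the eigenvalues of $\mathsf L\mathsf C$. Assume that the number of distinct modal velocities $c_j$ is constant. Choose new speeds $\pm\wt c_j$ as in Theorem \ref{main}(b), and let $\tH$ be the resulting density.

Put $T=\diag(I,-I)$. By \eqref{Psi}, the densities $T\tH T$ and $\overline{\tH}$ have the transfer matrices $TM(-s)T$ and $\overline{M(\bar s)}$. Both equal $M(s)$, since $T\Hh T=\overline\Hh=\Hh$. Both densities also have the speeds $\pm\wt c_j$, so they equal $\tH$ by uniqueness. Hence $\tH$ is real and block diagonal, that is, it is again a transmission line. In particular, exactly one line with constant modal velocities has the same terminal behaviour as the given line at all frequencies.

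\paragraph{An explicit equivalence class.}
We use the one-soliton solution of the $n$-wave equations, cf.\ \cite{ZM}. Let $r=n$, let $\gamma$ be a path and let $v_0,w_0\in\R^n$. Put $v=e^\gamma v_0$ and $w=e^\gamma w_0$. Wherever $w^\top v\ne0$, define
\[
\pi=\frac{vw^\top}{w^\top v},\qquad g(\zeta,s)=I-\frac{2\pi(\zeta)}{s+1},\qquad Q=2[\mu,\pi].
\]
From $\pi^2=\pi$ and $\pi'=\mu\pi+\pi\mu-2\pi\mu\pi$ we get $g'=s[\mu,g]+Qg$. As long as $w^\top v$ has no zero in $[0,\zeta]$, the solution of \eqref{Y} is therefore
\begin{equation}\label{soliton}
Y(\zeta,s)=g(\zeta,s)e^{s\gamma(\zeta)}g(0,s)^{-1},\qquad s\ne\pm1.
\end{equation}

Now take $P_1=I$, $P_0=0$, positive speeds $\lambda_j=1/\mu_j$ and $v_0=w_0=(1,\dots,1)^\top$. Then $Q$ is lossless, and Lemma \ref{normal} with $V_0=I-2\pi(0)$ gives $V=I-2\pi$. Thus the density
\[
\Hh=(I-2\pi)\diag(\lambda_1,\dots,\lambda_n)(I-2\pi),\qquad\pi_{ij}=\frac{e^{\gamma_i+\gamma_j}}{\sum_le^{2\gamma_l}},
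\]
has the transfer matrix
\[
M(s)=\Big(I-\frac{2s}{s+1}\pi(1)\Big)e^{s\tau}\Big(I-\frac{2s}{s-1}\pi(0)\Big).
\]
Every wave is coupled to every other wave at every point, and yet $M$ depends on the speeds only through $\tau$. By Theorem \ref{main}, these are all the densities with constant multiplicities that have this transfer matrix.

\paragraph{Coalescing speeds.}
Constant multiplicities cannot be replaced by the smooth diagonalizability assumed in \cite{JK}. Let $n=2$, $P_1=I$ and $P_0=0$. Let $F_1$ and $F_2$ be the orthogonal projections onto the lines spanned by $(1,0)^\top$ and $(1,1)^\top$. Choose smooth functions $f_1,f_2\ge0$ supported in $(0,\frac13)$ and $(\frac23,1)$, with integrals $1$ and $2$, and put
\[
\Hh^{-1}=I+f_1F_1+f_2F_2 .
\]
This density is smoothly diagonalizable, because the eigenbasis can be rotated on $[\frac13,\frac23]$, where $\Hh=I$. Its transfer matrix is
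\[
M(s)=e^s(I-F_2+e^{2s}F_2)(I-F_1+e^sF_1).
\]
Each of $e^s,e^{2s},e^{3s},e^{4s}$ occurs with a nonzero coefficient, whereas \eqref{ap} allows at most two exponentials when $n=2$. So $\Hh$ is not boundary equivalent to any density with constant speeds.

\paragraph{Internal damping.}
In contrast to Remark \ref{P0}, the reduction to constant speeds can fail for a dissipative function $P_0(\zeta)$, even if $P_0$ may be changed as well. Let $n=3$, $P_1=I$, $\tau=\diag(3,2,1)$ and
\[
\gamma(\zeta)=\zeta\tau+\tfrac12\zeta(1-\zeta)E_1,\qquad v_0=(1,1,1)^\top,\qquad w_0=(e^{-1},-2,e)^\top.
\]
Then $w^\top v=e^{4\zeta}\big(e^{2\zeta-1+\zeta(1-\zeta)}-2+e^{1-2\zeta}\big)$ is positive on $[0,1]$. So $Q=2[\mu,\pi]$ is a potential, and $Y=Y_{\gamma,Q}$ is given by \eqref{soliton}. Put $\Hh=\mu^{-1}$ and $P_0=-Q-c\mu$, with $c$ so large that $P_0+P_0^*<0$. The transfer matrix of this damped system is $Y(1,s+c)$.

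Suppose that a density $\tH$ with constant speeds and a continuous matrix function $\wt P_0$ have the same transfer matrix. After adding $c\tH^{-1}$ to $\wt P_0$, this transfer matrix becomes $Y(1,s)$. The construction in Lemma \ref{normal}, in which $D$ is now only invertible and block diagonal, gives a potential $\wt Q$ with
\[
Y(1,s)=\wt V(1)\wt Y(1,s)\wt V(0)^{-1},\qquad\wt Y=Y_{\wt\gamma,\wt Q}.
\]
As in the proof of Theorem \ref{main}, (Y3) shows that $\wt\gamma(\zeta)=\zeta\tau$ and that $\wt V(1)=\wt V(0)$ is diagonal. Conjugating $\wt Q$ by this matrix, we obtain $\wt Y(1,\cdot)=Y(1,\cdot)$.

Let $\hat Q$, $\hat g$ and $\hat Y$ be given by the soliton formulas for the straight path $\zeta\tau$, with the same $v_0$ and $w_0$. For this path
\[
w^\top v=2e^{4\zeta}(\cosh(2\zeta-1)-1).
\]
So these functions are defined for $\zeta\ne\frac12$, and $\hat Q$ is unbounded as $\zeta\uparrow\frac12$. Since the two paths have the same end point, $\hat Y(1,\cdot)=Y(1,\cdot)=\wt Y(1,\cdot)$.

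For $\zeta_0<\frac12$, both $\hat Y(\zeta_0,\cdot)$ and $\hat Y(1,\cdot)$ are values of solutions of \eqref{Y} with continuous potentials, and hence satisfy (Y1). They satisfy (Y2) with $m=\hat g$. Lemma \ref{unique} gives $\wt Y=\hat Y$ on $[0,\frac12)$. Thus $\wt Q=\hat Q$ there, which contradicts the continuity of $\wt Q$.

\section{Conclusions}

We have classified, up to boundary equivalence, the first-order port-Hamiltonian systems without internal damping whose densities are $C^1$ and have constant multiplicities. The boundary ports determine the travel times and multiplicities. Subject to these, non-crossing speeds can be chosen freely, and they then determine the density. Questions about boundary control, observation and stability in this class therefore reduce exactly to the case of constant speeds.

Several problems remain. If speeds coalesce, the transfer matrix can contain more delays than there are waves, and a complete set of invariants is not known to us. The same applies to densities with jumps. Finally, our damped counterexample uses a space-dependent $P_0$. We do not know whether a constant dissipative $P_0$ can also obstruct the reduction to constant speeds.

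\end{document}
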